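\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{\textbf{Limits of prewhitening for stationary Gaussian paths:\\ The case of two unknown spectra}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ consecutive values of two centered stationary Gaussian series whose innovations, the standardized errors of prediction from the observed past, have correlation $r$. If the two spectra are known, correlations of order $n^{-1/2}$ can be detected. We prove that if they are unknown and unrestricted, then for every $n$ and every test of $r=0$ the worst-case Type-I and Type-II errors add up to at least $1-C|r|$, where $C$ is an absolute constant. Hence no test is uniformly consistent against a small fixed correlation. The proof uses very ill-conditioned spectra which move the innovations in time while leaving almost no trace in the data. Ill-conditioning and long memory are not obstacles by themselves. When the two series share an arbitrary nonsingular covariance, a ratio of Hankel determinants estimates $\artanh r$ without bias at rate $n^{-1/2}$. For $|r|\le1/4$, the resulting test keeps this rate when the relative entropy per observation between the two marginal laws is below a small constant. At rationally independent sampling times, uniform consistency fails even for a common spectrum. We end with an application to the stochastic heat equation.
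\end{abstract}

\section{Introduction and Setup}

This paper has two aims. The first is to decide whether a correlation between the noises driving two stationary Gaussian series can be detected from one pair of paths when nothing is known about their dynamics. The second is to find a weak assumption under which it can. The question comes from Douissi, Ernst and Viens \cite{DEV}. They test the correlation of the noises driving two Ornstein--Uhlenbeck (OU) processes with the same known drift, and ask for a framework covering general stationary Gaussian processes. They expect long memory to limit an approach through the empirical correlation.

The difficulty goes back to Yule \cite{Yule}: independent autocorrelated paths can have a large empirical correlation. That statistic has since been analyzed for Brownian motion \cite{ESW}, autoregressions \cite{EH} and fractional Brownian motion \cite{EVY}; see also \cite{Bog}. The classical remedy is \emph{prewhitening}, in which one estimates the dynamics of each series, extracts its innovations, and correlates those. It is justified asymptotically for ARMA models by Haugh \cite{Haugh}, for long autoregressions by Hong \cite{Hong}, and for parametric long-memory models by Shao \cite{Shao}. In these results the spectra are fixed and regular. Shift tests \cite{Harris} have the correct level for all stationary series, but come without a uniform guarantee of power. The positive and negative results of \cite{Ryabko,YZZ} for general ergodic processes concern consistency at each fixed law. We ask whether some sample size suffices for all stationary Gaussian series at once.

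Let $\mathcal T_n$ be the set of positive definite real symmetric Toeplitz matrices of order $n$. It contains the covariance of $n$ consecutive values of any stationary series which is not a finite sum of sinusoids. Conversely, each of its members comes from a stationary autoregression of order at most $n-1$. For $\Sigma_1,\Sigma_2\in\mathcal T_n$, write $\Sigma_i=A_iA_i^{\top}$ with $A_i$ lower triangular with positive diagonal. We observe
\begin{equation}\label{model}
X=(X_0,\dots,X_{n-1})^\top=A_1\xi,\qquad Y=(Y_0,\dots,Y_{n-1})^\top=A_2\eta ,
\end{equation}
where the pairs $(\xi_t,\eta_t)$ are independent, centered and Gaussian, with unit variances and correlation $r$. Thus $\xi_t$ is the standardized error in predicting $X_t$ from $X_0,\dots,X_{t-1}$. The innovations of the OU pair in \cite{DEV}, sampled at equal steps, have exactly this joint law. We test
\begin{center}
$H_0:$ $r=0$, that is, $X$ and $Y$ are independent,

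versus

$H_a:$ the innovations have a given correlation $r\neq0$.
\end{center}
The minimax risk is
\[
\mathcal R_n(r):=\inf_\psi\Big\{\sup_{\Sigma_1,\Sigma_2\in\mathcal T_n}\E_{\Sigma_1,\Sigma_2,0}[\psi]+\sup_{\Sigma_1,\Sigma_2\in\mathcal T_n}\E_{\Sigma_1,\Sigma_2,r}[1-\psi]\Big\},
\]
where $\psi=\psi(X,Y)\in[0,1]$ ranges over all tests.

The mutual information of $X$ and $Y$ is $-\frac n2\log(1-r^2)$, whatever the spectra. An observer who knows $\Sigma_1$ and $\Sigma_2$ recovers $n$ independent pairs. Any failure of testing is therefore due to ignorance of the spectra.

Our main result, Theorem \ref{main}, is that
\[
\mathcal R_n(r)\ge1-C|r|\qquad\text{for all }n .
\]
In the worst case, and up to a constant factor, the two whole paths give no more advantage over guessing than the sign of $X_0Y_0$. Corollary \ref{innov} shows that the innovations themselves cannot be estimated appreciably better, in the worst case, than by zero. The bound on $\mathcal R_n$ is informative only for $|r|<1/C$. The unfavorable spectra depend on $n$ and are extremely ill-conditioned, so there is no conflict with consistency at fixed spectra.

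Theorem \ref{positive} shows that the failure requires a \emph{difference} between the spectra. If $\Sigma_1=\Sigma_2$, an explicit statistic estimates $\artanh r$ at rate $n^{-1/2}$, uniformly over all of $\mathcal T_n$. It needs no mixing, ergodicity or bound on the condition number. Its test has finite-sample level for arbitrary $\Sigma_1,\Sigma_2$. For $|r|\le1/4$ the test keeps the optimal rate if the two marginal laws differ by a sufficiently small relative entropy per observation. Theorem \ref{irregular} shows that the assumption of equally spaced observations cannot simply be dropped.

The idea behind Theorem \ref{main} is the following. Two sinusoids with close and slightly uncertain frequencies can mask a third, weaker one. The masked sinusoid still occupies two innovations. Its amplitude, which cannot be seen, decides \emph{when} it occupies them, and so shifts the dates of other innovations. A shift also rotates the phases of the displaced innovations. To exploit the correlation, a test must therefore locate the shifts of both series, and not only their difference. This amounts to finding an oriented path in three dimensions, where a weak signal can be hidden.

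We use several earlier ideas. The paths are those of Benjamini, Pemantle and Peres \cite{BPP}, which were used as priors for detection problems in \cite{ACHZ}. Nearly atomic spectra are a known source of trouble for autocorrelation-robust tests \cite{PP}, and the loss of information in clusters of frequencies is familiar from super-resolution \cite{BGY}. The statistic of Section \ref{sec:pos} combines the polarization device of \cite{GK} with the classical fact that a sinusoid has a Hankel matrix of rank at most two. We have not found elsewhere the construction which moves innovations, or the resulting bound on $\mathcal R_n$.

Section \ref{sec:tools} collects the tools. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:pos} treats equal or nearby spectra. Section \ref{sec:future} contains open questions and the application. Two elementary lemmas are proved in the Appendix.

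\section{Elements of Gaussian analysis and unpredictable paths}\label{sec:tools}

Throughout, a \emph{complex Gaussian} has independent $\mathcal N(0,1)$ real and imaginary parts.

\begin{itemize}
\item \textbf{The likelihood ratio.} For even $n$ and $|r|<1$, the density of $(\xi,\eta)$ under $H_a$ with respect to its law under $H_0$ is
\begin{gather*}
\mathcal L_r(\xi,\eta)=\prod_{0\le k<n/2}\ell\big(\xi_{2k}-\ii\xi_{2k+1},\ \eta_{2k}-\ii\eta_{2k+1}\big),\\
\ell(z,w):=\frac1{1-r^2}\exp\frac{2r\Real(z\bar w)-r^2(|z|^2+|w|^2)}{2(1-r^2)} .
\end{gather*}
For independent complex Gaussians $\zeta,\tilde\zeta$ and any $z\in\mathbb C$,
\begin{equation}\label{ell}
\E\,\ell(z,\zeta)=\E\,\ell(\zeta,z)=1,\qquad \E\,\ell(\zeta,\tilde\zeta)^2=(1-r^2)^{-2}.
\end{equation}

\item \textbf{Atomic spectra.} Let $\zeta_a$ be $n/2$ independent complex Gaussians, let $\alpha_a>0$, and put
\begin{equation}\label{atoms}
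X_t=\sum_a\alpha_a\Real\big(\zeta_ae^{\ii\nu_at}\big),\qquad 0\le t<n .
\end{equation}
The covariance is $\sum_a\alpha_a^2\cos(\nu_a(t-s))$. By the Vandermonde determinant, it belongs to $\mathcal T_n$ if the $n$ points $e^{\pm\ii\nu_a}$ are distinct. For a complex polynomial $P(z)=\sum_{t<n}p_tz^t$ we write
\begin{equation}\label{filter}
P[X]:=\sum_tp_tX_t=\frac12\sum_a\alpha_a\big(\zeta_aP(e^{\ii\nu_a})+\bar\zeta_aP(e^{-\ii\nu_a})\big).
\end{equation}

\item \textbf{Unpredictable paths.} By \cite[Theorem 1.1(a)]{BPP}, for every $\gamma<1$ there is an integer-valued process $(S_g)_{g\ge0}$ with steps $\pm1$ such that $\Prob(S_{g+d}=x\mid S_0,\dots,S_g)\le C_\gamma d^{-\gamma}$ for all $g$, $x$ and $d\ge1$. Take $\gamma=3/4$ and $W(g)=(g+S_g-S_0)/2$. Then $W(0)=0$, the steps of $W$ are $0$ or $1$, and
\begin{equation}\label{bpp}
\Prob\big(W(g+d)=x\mid W(0),\dots,W(g)\big)\le C_0\,d^{-3/4}.
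\end{equation}

\item \textbf{Two standard inequalities.} If $\log\E e^{sV}\le vs^2/(2(1-c|s|))$ for $|s|<1/c$, then \cite[Section 2.4]{BLM}
\begin{equation}\label{gamma}
\Prob\big(|V|>\sqrt{2vx}+cx\big)\le2e^{-x},\qquad x>0 .
\end{equation}
The two errors of a test between laws at relative entropy $K$ add up to at least $\frac12e^{-K}$ \cite[Lemma 2.6]{Tsy}. For $m$ independent standard Gaussian pairs, with correlation $0$ or $r$, this lower bound is
\begin{equation}\label{BH}
\tfrac12(1-r^2)^{m/2}.
\end{equation}
\end{itemize}

\section{Two unknown spectra: a lower bound for every test}\label{sec:lower}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $n\ge1$ and $r\in[-1,1]$,
\[
1-C|r|\ \le\ \mathcal R_n(r)\ \le\ 1-\frac{\arcsin|r|}{\pi}.
\]
In particular, if a test has level $\alpha$ for all $\Sigma_1,\Sigma_2\in\mathcal T_n$, the infimum of its power over $\Sigma_1,\Sigma_2\in\mathcal T_n$ is at most $\alpha+C|r|$.
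\end{theorem}

The upper bound comes from the test which rejects when $rX_0Y_0>0$. For $r\neq0$ its size is $\frac12$ and its power is $\frac12+\frac1\pi\arcsin|r|$. The rest of this section proves the lower bound.

\subsection{Moving the innovations}\label{sec:move}

Let $n=6q$. We use \eqref{atoms} with $3q$ atoms, arranged in $q$ \emph{triples} $(j,1),(j,2),(j,3)$. The first two atoms of a triple are called \emph{visible} and the third \emph{hidden}. A \emph{schedule} is a bijection $\sigma$ from the atoms to the \emph{slots} $\{0,\dots,3q-1\}$ such that
\begin{equation}\label{schedule}
\sigma(j,2)=\sigma(j,1)+1,\qquad \sigma(j,2)<\sigma(j+1,1),\qquad \sigma(j,2)<\sigma(j,3).
\end{equation}
The visible atoms thus appear in the same order in every schedule. Slot $k$ will correspond to the innovations $\xi_{2k},\xi_{2k+1}$.

The construction uses the following independent ingredients:
\begin{itemize}
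\item a random schedule $\sigma$, and a random vector $\omega\in(0,\pi)^q$ having a density;
\item a complex Gaussian $\zeta_a$ for each atom;
\item for each visible atom, $u_a$ uniform on $[-M,M]$ and $v_a$ uniform on $(1,2)$.
\end{itemize}
We write $\omega_a=\omega_j$ if $a$ belongs to triple $j$.

Let $0<\tau<1$, $e_j=5^{-j}$ and $\delta_j=\tau^{e_j}$. Give the visible atoms $(j,1)$ and $(j,2)$ the \emph{priorities} $4e_j$ and $2e_j$. The hidden atoms which $\sigma$ places after $(i,2)$, and before the next visible atom if there is one, receive strictly decreasing priorities in $(4e_{i+1},e_i)$. Let $h_j$ be the priority of $(j,3)$. Priorities decrease strictly along the schedule, and the last condition in \eqref{schedule} gives
\begin{equation}\label{hj}
0<h_j<e_j .
\end{equation}
Define $X$ by \eqref{atoms} with
\[
\begin{array}{c|ccc}
a&(j,1)&(j,2)&(j,3)\\ \hline
\alpha_a&e^{u_a}\delta_j^{-4}&e^{u_a}\delta_j^{-3}&\tau^{-h_j}\delta_j^{-2}\\[2pt]
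\nu_a&\omega_j+v_a\delta_j^2&\omega_j+v_a\delta_j&\omega_j-\delta_j
\end{array}
\]
Given $(\sigma,\omega,u,v)$, the vector $X$ is Gaussian, and almost surely its covariance $\Sigma=AA^\top$ is in $\mathcal T_n$. This defines a prior on $\mathcal T_n$. The innovation vector $\xi^\tau=A^{-1}X$ is standard Gaussian and independent of $\Sigma$.

For small $\tau$ the frequencies $\nu_a$ are in a fixed order, denoted $\prec$. Different triples are ordered by $\omega_j$, and $(j,3)\prec(j,1)\prec(j,2)$. Put
\[
\epsilon_a:=(-1)^{\#\{b\,:\ \sigma(b)<\sigma(a),\ b\prec a\}},
\]
and define a standard Gaussian vector $\xi^0$ by
\begin{equation}\label{xi0}
\xi^0_{2k}-\ii\xi^0_{2k+1}:=\epsilon_a\,e^{\ii k\omega_a}\zeta_a,\qquad k=\sigma(a).
\end{equation}

\begin{proposition}\label{move}
Almost surely, $\xi^\tau\to\xi^0$ as $\tau\to0$.
\end{proposition}

\begin{proof}
Fix $(\sigma,\omega,u,v)$ with distinct $\omega_j$. For a slot $k$, let
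\[
P_k(z):=\prod_{\sigma(b)<k}(z^2-2z\cos\nu_b+1),\qquad
\Lambda_k(a):=\alpha_a\prod_{\sigma(b)<k}|\cos\nu_a-\cos\nu_b| .
\]
The polynomial $P_k$ is real and monic of degree $2k$, and
\[
P_k(e^{\ii\nu})=(2e^{\ii\nu})^k\prod_{\sigma(b)<k}(\cos\nu-\cos\nu_b).
\]
We have $\Lambda_k(a)=0$ if $\sigma(a)<k$. The cosines of two frequencies in triple $j$ differ by a quantity of exact order $\delta_j$. For different triples the order is $1$. Hence for the remaining atoms $\Lambda_k(a)$ has the order of a power of $1/\tau$, with these exponents:
\[
\begin{array}{c|ccc}
\text{atoms of triple $j$ before slot $k$}&(j,1)&(j,2)&(j,3)\\ \hline
0&4e_j&3e_j&h_j+2e_j\\
1&&2e_j&h_j+e_j\\
2&&&h_j
\end{array}
\]
By \eqref{hj}, the first entry of each row is strictly the largest. It is the priority of the corresponding atom. Since priorities decrease along the schedule, the atom $a=\sigma^{-1}(k)$ satisfies $\Lambda_k(b)/\Lambda_k(a)\to0$ for all $b\ne a$.

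By \eqref{filter} and $e^{\ii\nu_a}-\cos\nu_a=\ii\sin\nu_a$, it follows that
\[
\xi'_{2k}:=\frac{P_k[X]}{2^k\Lambda_k(a)}\longrightarrow\xi^0_{2k},\qquad
\xi'_{2k+1}:=\frac{\big((z-\cos\nu_a)P_k\big)[X]}{2^k\Lambda_k(a)\sin\omega_a}\longrightarrow\xi^0_{2k+1},
\]
as real linear forms in $\zeta$. Now $\xi'=\Gamma X$, where $\Gamma$ is lower triangular with positive diagonal. So $\Gamma A$ is the Cholesky factor of the covariance of $\xi'$. That covariance tends to the identity, hence so does $\Gamma A$. Therefore $\xi^\tau=(\Gamma A)^{-1}\xi'\to\xi^0$.
\end{proof}

\subsection{What the path reveals}

Construct $Y$, $\eta^\tau$ and $\eta^0$ in the same way from independent ingredients, marked by a tilde. The two schedules may have different laws. Put $\theta_a=\zeta_a/|\zeta_a|$ and
\[
D:=\big(\omega,(\theta_a)_{a\text{ visible}}\big),
\]
and define $\tilde D$ likewise. In the limit, the paths reveal no more than $D$ and $\tilde D$. In particular they do not reveal the schedules.

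\begin{proposition}\label{reveal}
For every integrable function $\Phi$ of $(\sigma,\omega,\zeta,\tilde\sigma,\tilde\omega,\tilde\zeta)$,
\[
\limsup_{M\to\infty}\ \limsup_{\tau\to0}\ \E\big|\E[\Phi\mid X,Y]\big|\ \le\ \E\big|\E[\Phi\mid D,\tilde D]\big| .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: coordinates for $X$.} Put $w_j=e^{\ii\omega_j}$ and
\[
Q_{j,l}(z):=(z-w_j)^{l-3}\prod_{i=1}^q(z-w_i)^3(z-\bar w_i)^3,\qquad l=0,1,2 .
\]
By partial fractions, these polynomials and their conjugates form a basis of the polynomials of degree less than $6q$. So $X\mapsto(Q_{j,l}[X])_{j,l}$ is a real linear bijection from $\R^{6q}$ to $\mathbb C^{3q}$. As $y\to0$,
\[
Q_{j,l}(e^{\ii(\omega_j+y)})=\kappa_{j,l}\,y^l(1+O(y)),\qquad\kappa_{j,l}\ne0 .
\]
Also $Q_{j,l}$ vanishes to third order at each $w_i$ with $i\ne j$ and at every $\bar w_i$. Define
\[
N_{j,l}:=2\kappa_{j,l}^{-1}\,\delta_j^{p_l}\,Q_{j,l}[X],\qquad(p_0,p_1,p_2)=(4,2,1).
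\]
The bijection $X\mapsto N$ depends only on $\omega$ and $\tau$.

Write $B_a=e^{u_a}\zeta_a$ for visible $a$, and apply \eqref{filter}. Every atom satisfies $\alpha_a|\nu_a-\omega_a|^3=O(1)$. Hence the other triples, and all conjugate terms, contribute $O(\delta_j^{p_l})$ to $N_{j,l}$. The hidden atom $(j,3)$ contributes $O(\tau^{-h_j}\delta_j^{p_l+l-2})$, which is $O(\tau^{e_j-h_j})$ and tends to zero by \eqref{hj}. The two visible atoms contribute
\[
B_{j,1}v_{j,1}^l\delta_j^{p_l+2l-4}(1+o(1))+B_{j,2}v_{j,2}^l\delta_j^{p_l+l-3}(1+o(1)).
\]
Consequently
\begin{equation}\label{limitmap}
(N_{j,0},N_{j,1},N_{j,2})\longrightarrow\big(B_{j,1},\ \ B_{j,1}v_{j,1}+B_{j,2}v_{j,2},\ \ B_{j,2}v_{j,2}^2\big).
\end{equation}
The convergence holds in $C^1$ on compact sets of the variables $(B,v)$. Indeed, the expressions are real affine in $B$, and differentiating in $v_a$ does not worsen any of the orders above.

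The limit in \eqref{limitmap} maps six real variables to six real variables. It has a smooth inverse on the image of the set where $\Imag(B_{j,1}\bar B_{j,2})\neq0$. To see this, call the image point $(n_0,n_1,n_2)$. Then $n_1=v_{j,1}n_0+v_{j,2}^{-1}n_2$, and $n_0,n_2$ are linearly independent over $\R$. This determines $v_{j,1}$ and $v_{j,2}$, and then $B_{j,1}$ and $B_{j,2}$.

\emph{Step 2: removing the hidden atoms.} Let $V=(B,v,\tilde B,\tilde v)\in\R^{12q}$. Let $\mathcal H$ collect $\sigma,\omega,\tilde\sigma,\tilde\omega$ and the complex Gaussians of all hidden atoms. Then $V$ has a density and is independent of $\mathcal H$. Given $\mathcal H$, Step 1 writes $(N,\tilde N)=f_\tau(V)$, with $f_\tau\to f$ locally in $C^1$. The map $f$ does not depend on $\mathcal H$. Its Jacobian is nonzero on an open set carrying the law of $V$.

Any measurable $\psi(X,Y)$ with $|\psi|\le1$ can be written as $\psi_\tau(\omega,\tilde\omega,f_\tau(V))$ with $|\psi_\tau|\le1$. Conditionally on $\mathcal H$, apply Lemma \ref{image} of the Appendix to the density of $V$ multiplied by $\E[\Phi\mid V,\mathcal H]$. The conditional error is at most $2\E[|\Phi|\mid\mathcal H]$, so dominated convergence gives
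\[
\E[\psi(X,Y)\Phi]=\E[\psi_\tau(\omega,\tilde\omega,f(V))\,\Phi]+o(1)\qquad(\tau\to0),
\]
uniformly in $\psi$.

\emph{Step 3: removing the moduli.} The factor multiplying $\Phi$ on the right is a function of $D,\tilde D,v,\tilde v$ and of the numbers $\log|B_a|=u_a+\log|\zeta_a|$ for both series. Replace each of these numbers by $u_a$. Integrating first in the uniform variables $u_a$, we see that the expectation changes by at most
\[
2\,\E\Big[|\Phi|\min\Big(1,\frac1{2M}\sum_a\big|\log|\zeta_a|\big|\Big)\Big],
\]
where the sum runs over the visible atoms of both series. This bound is free of $\tau$ and $\psi$, and tends to zero as $M\to\infty$. Since $(u,v,\tilde u,\tilde v)$ is independent of $(\Phi,D,\tilde D)$, the new expectation is at most $\E|\E[\Phi\mid D,\tilde D]|$. Taking the supremum over $\psi$ finishes the proof.
\end{proof}

\subsection{Random schedules and their overlap}\label{sec:sched}

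We now choose the laws of $(\sigma,\omega)$ and $(\tilde\sigma,\tilde\omega)$. Fix an integer $S\ge1$ and let $q=1+16(2^{S+1}-1)$. One triple is \emph{exceptional}. For $X$ it is the last triple and fills the last three slots. For $Y$ it is the first triple and fills the first three slots. The other triples are divided, in order, into \emph{epochs} $s=0,\dots,S$. Epoch $s$ consists of $2^s$ \emph{groups} of $16$ triples, numbered $g=0,\dots,2^s-1$.

The frequencies $\omega_j$ are independent. They are uniform on $(0,\pi/2)$ in even epochs and for the exceptional triple, and uniform on $(\pi/2,\pi)$ in odd epochs.

For each $s$, take $U_s$ uniform on $\{0,\dots,2^s-1\}$ and a copy $W_s$ of the process in \eqref{bpp}, all independent. The $32$ visible atoms of each group fill consecutive slots. For $s\ge1$, the $8\cdot2^s$ hidden atoms of epoch $s-1$ are inserted, in order, among the groups of epoch $s$. Exactly
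\[
4\big(U_s+W_s(g)\big)<8\cdot2^s
\]
of them precede group $g$, and the remainder directly follow the last group. Epoch $s+1$ begins after that. The hidden atoms of epoch $S$ come after all other nonexceptional atoms. The result satisfies \eqref{schedule}. We do the same for $Y$, independently.

The visible atoms of group $g$ of epoch $s$ occupy the slots
\begin{equation}\label{slots}
o_s+32g+4\big(U_s+W_s(g)\big)+l,\qquad0\le l<32 .
\end{equation}
The offset $o_s$ is deterministic. It is even for $X$ and odd for $Y$, and all these slots are less than $100\cdot2^s$. We record three consequences.

\begin{enumerate}
\item[(P1)] Two possible slots of a given visible atom differ by a multiple of $4$. Moreover $\E e^{\ii m\omega_j}=0$ for every nonzero multiple $m$ of $4$.
\item[(P2)] Outside the exceptional triples, an atom $(j,2)$ has an odd slot in $X$ and an even slot in $Y$. The atoms $(j,1)$ have the opposite parities.
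\item[(P3)] The sign $\epsilon_a$ of a visible atom does not depend on the schedule.
\end{enumerate}
For (P3), note that the set of atoms preceding a visible atom $a$ of epoch $s$ is deterministic, apart from an even number of hidden atoms of epoch $s-1$. Their frequencies all lie on the same side of $\omega_a$. For an exceptional atom the whole set is deterministic.

\begin{lemma}\label{predict}
There is an absolute constant $C_1$ such that, for nonexceptional visible atoms $a_1,\dots,a_m$ and slots $k_1<\dots<k_m$, with $k_0=-1$,
\[
\Prob\big(\sigma(a_l)=k_l\text{ for all }l\big)\le\prod_{l=1}^mC_1(k_l-k_{l-1})^{-3/4}.
\]
The same bound holds for $\tilde\sigma$.
\end{lemma}

\begin{proof}
Assume the event has positive probability, so that the atoms are listed in their natural order. At step $l$, condition on all the variables $U_s$ and $W_s(g)$ up to the group of $a_{l-1}$.

Suppose that $a_l$ is the first listed atom in its epoch $s$. Averaging over $U_s$ bounds the conditional probability by $2^{-s}\le100/(k_l+1)\le100(k_l-k_{l-1})^{-3/4}$.

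Otherwise $a_l$ lies $d\ge0$ groups after $a_{l-1}$ in the same epoch. Then \eqref{slots} gives $k_l-k_{l-1}\le36d+31$. Use \eqref{bpp} if $d\ge1$, and the bound $1$ if $d=0$.
\end{proof}

\begin{proposition}\label{second}
Let $|r|<1$, $L=\E[\mathcal L_r(\xi^0,\eta^0)\mid D,\tilde D]$ and $\beta=(1-r^2)^{-2}-1$. There is an absolute constant $C_2$ such that, for every $S$,
\[
\E L^2\le\frac{(1+\beta)^4}{1-C_2\beta}\qquad\text{whenever }C_2\beta<1 .
\]
\end{proposition}

\begin{proof}
For $|z|=1$ and independent complex Gaussians $\zeta,\tilde\zeta$, let
\[
\chi(z):=\E\,\ell\big(|\zeta|z,|\tilde\zeta|\big)=\sum_{m\in\mathbb Z}c_mz^m .
\]
This function is smooth, so its Fourier series converges absolutely. By \eqref{ell} and Jensen's inequality, $c_0=1$ and $\sum_m|c_m|^2\le1+\beta$.

Given the schedules, let $\mathcal M$ be the set of pairs $(a,b)$ of visible atoms with $\sigma(a)=\tilde\sigma(b)$. A slot containing a hidden atom in either series contributes the factor $1$, by \eqref{ell}. The schedules are independent of $(D,\tilde D)$. So, by \eqref{xi0}, $L$ is the average over the schedules of
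\[
L_{\sigma,\tilde\sigma}:=\prod_{(a,b)\in\mathcal M}\chi\Big(\epsilon_a\tilde\epsilon_b\,e^{\ii\sigma(a)(\omega_a-\tilde\omega_b)}\,\theta_a\overline{\tilde\theta_b}\Big).
\]
Let $(\sigma',\tilde\sigma')$ be another possible pair of schedules, with matching $\mathcal M'$. Put
\[
J:=\#\{(a,b)\text{ visible}:\ \sigma(a)=\tilde\sigma(b)=\sigma'(a)=\tilde\sigma'(b)\}.
\]
We claim that, with the expectation taken over $(D,\tilde D)$,
\begin{equation}\label{overlap}
\E\big[L_{\sigma,\tilde\sigma}\,\overline{L_{\sigma',\tilde\sigma'}}\big]=\Big(\sum_m|c_m|^2\Big)^J\le(1+\beta)^J .
\end{equation}

Expand both products in Fourier series. A term assigns an integer to each pair of $\mathcal M$ and to each pair of $\mathcal M'$. Give each atom the integer of its pair, or $0$ if it is unmatched. The phases $\theta_a,\tilde\theta_b$ are independent and uniform. A term therefore survives only if every atom carries the same integer in both assignments. Both matchings preserve the fixed order of the visible atoms. Hence the pairs with nonzero integers are the same in $\mathcal M$ and $\mathcal M'$.

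List these pairs in increasing order as $(a_l,b_l)$, with integers $m_l\ne0$. Set
\[
d_l:=\sigma(a_l)-\sigma'(a_l)=\tilde\sigma(b_l)-\tilde\sigma'(b_l).
\]
By (P3) the signs cancel, and the term equals
\[
\prod_l|c_{m_l}|^2\cdot\E\exp\Big(\ii\sum_lm_ld_l(\omega_{a_l}-\tilde\omega_{b_l})\Big).
\]
Suppose that some $d_l$ is nonzero, and take the first such $l$. Neither $a_l$ nor $b_l$ is exceptional. They share a slot, so by (P2) one of them is the second atom of its triple. The other visible atom of that triple comes earlier, and so contributes nothing to the exponent. The frequency of that triple thus appears with coefficient $\pm m_ld_l\neq0$. By (P1) and independence, the expectation vanishes. Only terms supported on the $J$ common pairs remain, and their sum is \eqref{overlap}.

Now draw the two pairs of schedules independently, so that $\E L^2\le\E(1+\beta)^J$. Let $J_0\ge J-4$ count the common pairs with no exceptional atom. Condition on $(\sigma',\tilde\sigma')$. Each slot then has at most one candidate pair. Lemma \ref{predict} and the independence of $\sigma$ and $\tilde\sigma$ give
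\[
\E\binom{J_0}m\le\sum_{0\le k_1<\dots<k_m}\ \prod_{l=1}^mC_1^2(k_l-k_{l-1})^{-3/2}\le C_2^m,\qquad C_2:=C_1^2\sum_{d\ge1}d^{-3/2}.
\]
Hence $\E(1+\beta)^{J_0}\le\sum_{m\ge0}(C_2\beta)^m$, which proves the proposition.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{main}]
Truncating the model \eqref{model} gives a model of the same kind, so $\mathcal R_n(r)$ is nonincreasing in $n$. We may thus take $n=6q$, with $q$ as in Section \ref{sec:sched}. We may also assume $|r|<1$.

Use the two independent priors constructed above under both hypotheses. The pair $(X,Y)$ of our construction has the null mixture law. Weighting by $\mathcal L_r(\xi^\tau,\eta^\tau)$ gives the alternative mixture law. The minimax risk is at least the Bayes risk, so for all $M$ and $\tau$,
\[
1-\mathcal R_n(r)\le\tfrac12\,\E\big|\E[\mathcal L_r(\xi^\tau,\eta^\tau)-1\mid X,Y]\big| .
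\]
By Proposition \ref{move}, $\mathcal L_r(\xi^\tau,\eta^\tau)\to\mathcal L_r(\xi^0,\eta^0)$ almost surely. These variables are nonnegative with mean $1$, so the convergence also holds in $L^1$. Let $\tau\to0$ and then $M\to\infty$. Proposition \ref{reveal} gives
\[
1-\mathcal R_n(r)\le\tfrac12\E|L-1|\le\tfrac12(\E L^2-1)^{1/2}.
\]
Since $\beta=O(r^2)$, Proposition \ref{second} bounds the right side by $C|r|$ when $|r|$ is below an absolute constant. Enlarging $C$ covers all other $r$.
\end{proof}

The same priors limit the estimation of the innovations. For comparison, the estimator $\hat\xi=0$ has squared error $n$.

\begin{corollary}\label{innov}
There is an absolute constant $C'$ such that, for all $n\ge1$ and every estimator $\hat\xi=\hat\xi(X)$,
\[
\sup_{\Sigma_1\in\mathcal T_n}\E\|\hat\xi-\xi\|^2\ge n-C'\log(n+1).
\]
\end{corollary}

\begin{proof}
Take the least $S\ge1$ with $6q\ge n$, and give the estimator all $6q$ observations. The Bayes risk is at least $n-\sum_{t<6q}\E(\E[\xi^\tau_t\mid X])^2$. Also $\xi^\tau\to\xi^0$ in $L^2$, since all these vectors are standard Gaussian.

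A centered variable $V$ satisfies $\E V^2=\int_\R(\E|V-c|-|c|)\,dc$. For $V=\E[\xi_t^0\mid X]$, the integrand is dominated by $\E|\xi^0_t-c|-|c|$. Apply Proposition \ref{reveal} to $\Phi=\xi^0_t-c$ and use the reverse Fatou lemma. This bounds the supremum in the statement from below by $n-\sum_{t<6q}\E(\E[\xi^0_t\mid D])^2$.

By \eqref{xi0}, (P3), the orthogonality of the $\theta_a$ and $(\E|\zeta_a|)^2=\pi/2$, the last sum is
\[
\frac\pi2\sum_{a\text{ visible}}\sum_k\Prob(\sigma(a)=k)^2\le\frac\pi2\Big(2+\sum_{s=0}^S32\cdot2^s\cdot2^{-s}\Big)\le C'\log(n+1).\qedhere
\]
\end{proof}

\section{Some statistical results for equal or nearby spectra}\label{sec:pos}

Corollary \ref{innov} rules out recovering the innovations uniformly. When the spectra agree, one can estimate $r$ without recovering them. Let $p=\lfloor(n+1)/2\rfloor\ge n/2$, and define
\[
H(x):=(x_{i+j})_{0\le i,j<p},\qquad F(x):=\log|\det H(x)|,\qquad
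Z_n:=\frac{F(X+Y)-F(X-Y)}p .
\]

\subsection{Fluctuations of the Hankel determinant}

A \emph{sinusoid} is a vector of the form $(a\cos(\nu t+\phi))_{0\le t<n}$.

\begin{proposition}\label{hankel}
Let $G=\sum_{i=1}^Ng_iw_i$, where the $g_i$ are independent $\mathcal N(0,1)$ and the $w_i$ are sinusoids spanning $\R^n$. Then
\begin{equation}\label{mgf}
\log\E e^{s(F(G)-\E F(G))}\le\frac{N\pi^2s^2}{4(1-2|s|)},\qquad|s|<\tfrac12 .
\end{equation}
Every law $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal T_n$ has such a representation with $N=n$.
\end{proposition}

\begin{proof}
The addition formula for the cosine shows that each $H(w_i)$ has rank at most $2$. So $\det H(G)$ has degree at most $2$ in each $g_i$. It is not the zero polynomial, since the $w_i$ span $\R^n$ and nonsingular Hankel matrices exist. Lemma \ref{logpoly} gives \eqref{mgf}.

The representation is a form of Carath\'eodory's theorem on Toeplitz matrices. Choose $y_0,\dots,y_{n-1}\in\R^n$ with Gram matrix $\Sigma$. The map $y_t\mapsto y_{t+1}$, $t\le n-2$, preserves inner products, so it extends to an orthogonal map $O$ of $\R^n$. In an orthonormal basis which puts $O$ in real normal form, each coordinate of $y_t=O^ty_0$ is a sinusoid in $t$. Take $G_t=\langle y_t,g\rangle$.
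\end{proof}

Put $c_n(x):=4\pi\sqrt{x/n}+8x/n$. Let $K(\Sigma_2,\Sigma_1)$ be the relative entropy of $\mathcal N(0,\Sigma_2)$ with respect to $\mathcal N(0,\Sigma_1)$.

\begin{theorem}\label{positive}
Let $\Sigma_1,\Sigma_2\in\mathcal T_n$.
\begin{enumerate}
\item[(i)] If $r=0$, or if $\Sigma_1=\Sigma_2$ and $|r|<1$, then $\E Z_n=\artanh r$ and
\[
\Prob\big(|Z_n-\artanh r|>c_n(x)\big)\le2e^{-x},\qquad x>0 .
\]
\item[(ii)] If $K(\Sigma_2,\Sigma_1)\le n/14400$ and $0<|r|\le1/4$, then
\[
\Prob\big(|Z_n-\artanh r|>|r|/2\big)\le3e^{-nr^2/3600}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma=\Sigma_1+\Sigma_2\in\mathcal T_n$ and $\Delta=(A_1-A_2)(A_1-A_2)^\top$. The covariance of $X\pm Y$ is $(1\pm r)\Sigma\mp r\Delta$. Let $P_\pm=\mathcal N(0,(1\pm r)\Sigma)$, and let $m_\pm$ be the mean of $F$ under $P_\pm$. Since $F(cx)=F(x)+p\log c$ for $c>0$,
\[
m_+-m_-=p\artanh r .
\]

In case (i), $r\Delta=0$, so $X\pm Y$ has law $P_\pm$. By the Cauchy--Schwarz inequality, the variable $\frac p2(Z_n-\artanh r)$ satisfies the bound \eqref{mgf} with $N=n$. Apply \eqref{gamma} with $v=n\pi^2/2$ and $c=2$.

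In case (ii), the matrix $B=A_1^{-1}A_2$ is lower triangular with positive diagonal. Since $b^2-1-2\log b\ge(b-1)^2$ for $b>0$,
\[
2K(\Sigma_2,\Sigma_1)=\sum_{i>j}B_{ij}^2+\sum_i(B_{ii}^2-1-2\log B_{ii})\ge\|B-I\|_{\rm HS}^2=\tr(\Sigma_1^{-1}\Delta).
\]
Also $0\preceq\Delta\preceq2\Sigma$. The eigenvalues $\gamma_i$ of $\Sigma^{-1}\Delta$ therefore lie in $[0,2]$ and have sum at most $n/7200$. Put $y_i=r\gamma_i/(1\pm r)$, so that $|y_i|\le\frac43|r|\gamma_i\le\frac23$. The law $Q_\pm$ of $X\pm Y$ satisfies
\[
\int\Big(\frac{dQ_\pm}{dP_\pm}\Big)^2dP_\pm=\prod_i(1-y_i^2)^{-1/2}\le\exp\sum_iy_i^2\le e^{nr^2/1800}.
\]
For $x=nr^2/900$ we have $\pi\sqrt{nx}+2x\le n|r|/8\le p|r|/4$. By \eqref{mgf} and \eqref{gamma}, the event $\{|F-m_\pm|>p|r|/4\}$ has $P_\pm$-probability at most $2e^{-nr^2/900}$. By Cauchy--Schwarz, its $Q_\pm$-probability is at most $\sqrt2e^{-nr^2/3600}$. Add the two bounds.
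\end{proof}

\subsection{Testing independence: rejection region and power}

\begin{corollary}\label{power}
Fix $\alpha\in(0,1)$, and reject $H_0$ when $|Z_n|>c_n(\log(2/\alpha))$. This test has level $\alpha$ for all $\Sigma_1,\Sigma_2\in\mathcal T_n$. Suppose that $2c_n(\log(2/\alpha))<|r|<1$, and that either $\Sigma_1=\Sigma_2$ or the hypotheses of Theorem \ref{positive}(ii) hold. Then the Type-II error is at most $3e^{-nr^2/3600}$.
\end{corollary}

\begin{proof}
The level follows from part (i) of the theorem. Since $|\artanh r|\ge|r|$, the test rejects whenever $|Z_n-\artanh r|\le|r|/2$. Use part (ii), or use part (i) with $x=nr^2/900$, for which $c_n(x)\le|r|/2$.
\end{proof}

By \eqref{BH}, the detection rate $n^{-1/2}$ cannot be improved even when the spectra are known. The same is true of the order $nr^2$ of the exponent, for $r$ bounded away from $\pm1$. We have not optimized the constants.

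\subsection{Irregular observation times}

For real times $t_0,\dots,t_m$ with $m\ge1$, let $\mathcal S$ be the set of nonsingular covariance matrices, at those times, of mean-square continuous stationary Gaussian processes on $\R$. Model \eqref{model} makes sense with $\Sigma_1=\Sigma_2\in\mathcal S$.

\begin{theorem}\label{irregular}
Suppose that $t_1-t_0,\dots,t_m-t_0$ are linearly independent over $\mathbb Q$, and let $|r|<1$. For every test, the suprema over $\Sigma_1=\Sigma_2\in\mathcal S$ of the Type-I and Type-II errors add up to at least $\frac12(1-r^2)^{3/2}$.
\end{theorem}

\begin{proof}
The closure of $\mathcal S$ is convex and contains $(\cos\nu(t_i-t_j))_{i,j}$ for every real $\nu$. By Kronecker's theorem it contains every matrix $(\cos(\phi_i-\phi_j))_{i,j}$ with $\phi_0=0$. Average this matrix over $(\phi_1,\dots,\phi_m)\sim\mathcal N(0,\varepsilon^2\Omega)$, where $\Omega$ is positive definite, and call the result $\Sigma^\varepsilon$. Under $\Sigma^\varepsilon$, a Taylor expansion shows that the covariance of
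\[
\big(X_0,\ (X_1-X_0)/\varepsilon,\ \dots,\ (X_m-X_0)/\varepsilon\big)
\]
tends to $\operatorname{diag}(1,\Omega)$. This invertible change of coordinates does not depend on $\Omega$ or $r$. Gaussian laws are continuous in total variation at nonsingular covariances. By dominated convergence, it is enough to bound the Bayes risk in the model with covariance $\operatorname{diag}(1,\Omega)$, under priors of our choice on $\Omega$.

Let $R$ be the $2\times2$ correlation matrix of the hypothesis considered. Take $\Omega=(\det R)^{-1}(G_1^\top G_1)^{-1}$, where $G_1$ is an $m\times m$ standard Gaussian matrix. The last $m$ coordinates of the two series form the matrix $(\det R)^{-1/2}G_1^{-1}G_2R^{1/2}$, with $G_2$ an independent $m\times2$ standard Gaussian matrix.

We use the identity in law $G_1^{-1}G_2\overset{d}{=}G_2G_3^{-1}$, with $G_3$ an independent $2\times2$ standard Gaussian matrix \cite{Dickey}. It holds because the kernel of $(G_1,-G_2)$ and the column space of $\binom{G_2}{G_3}$ are both uniformly distributed planes in $\R^{m+2}$. So the last $m$ coordinates have the law of
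\[
G_2\big((\det R)^{1/2}R^{-1/2}G_3\big)^{-1}.
\]
The matrix in parentheses has two independent Gaussian columns with covariance $(\det R)R^{-1}$. After a change of sign in the second coordinate, that covariance is $R$. Including $(X_0,Y_0)$, the data are thus a fixed randomized function of three independent $\mathcal N(0,R)$ pairs. Apply \eqref{BH}.
\end{proof}

The hypothesis holds almost surely when a regular grid is perturbed by independent errors having densities, however small the errors. The proof uses arbitrarily high frequencies, so it does not apply under a known band limit.

\section{Future directions and an application}\label{sec:future}

\subsection{Future directions}

Theorem \ref{main} does not decide whether uniformly consistent tests exist when $|r|$ is close to $1$. Our schedules have bounded entropy per slot, which is too little to hide an arbitrarily strong signal.

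There is also a gap between Theorems \ref{main} and \ref{positive}. We do not know whether the rate $n^{-1/2}$ survives under $K(\Sigma_2,\Sigma_1)\le cn$ for every fixed $c$. Nor do we know how fast the condition numbers must grow with $n$ for uniform consistency to fail.

\subsection{An application: the stochastic heat equation observed at one site}

As in \cite{DEV}, consider two solutions of the stochastic heat equation on $[0,\pi]$ with zero initial and boundary values. We allow unknown noise eigenvalues $\lambda_k\ge0$, which are bounded and the same for both solutions:
\[
U_i(t,y)=\sum_{k\ge1}\sqrt{2\lambda_k/\pi}\,\sin(ky)\,u_{k,i}(t),\qquad du_{k,i}=-k^2u_{k,i}\,dt+dw_{k,i}.
\]
The Brownian pairs $(w_{k,1},w_{k,2})$ are independent and have correlation $r\in(-1,1)$. Let $X$ and $Y$ be the values of $U_1$ and $U_2$ at the times $T/n,2T/n,\dots,T$, at one site $y_0$ where the solutions are not identically zero. Then, for every $T>0$ and $x>0$,
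\begin{equation}\label{she}
\E Z_n=\artanh r,\qquad\Prob\Big(|Z_n-\artanh r|>7\pi\sqrt{x/n}+8x/n\Big)\le2e^{-x}.
\end{equation}

To prove this, let $V$ be the stationary version of $U_1(\cdot,y_0)$, with covariance function $\gamma$. The covariance of $U_1(\cdot,y_0)$ is $\gamma(t-s)-\gamma(t+s)$, which is also that of $(V(t)-V(-t))/\sqrt2$. Apply the representation in Proposition \ref{hankel} to the values $V(jT/n)$, $|j|\le n$. It shows that $X$ is, in law, a sum of $2n+1\le3n$ sinusoids with independent Gaussian coefficients. Both covariance matrices involved are nonsingular, since each dominates that of a nontrivial OU mode. Finally, $X\pm Y$ has the law of $\sqrt{2(1\pm r)}\,X$. The proof of Theorem \ref{positive}(i), with $N\le3n$, gives \eqref{she}.

The resulting test works on a fixed horizon. It needs neither the Fourier modes nor the $\lambda_k$, and at each fixed $r\ne0$ its Type-II error decays exponentially in $n$.

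\section{Appendix}

The first lemma is a simple case of known results on induced measures \cite{ABP}.

\begin{lemma}\label{image}
Let $\mathcal O\subset\R^d$ be open. Let $f_\tau,f:\mathcal O\to\R^d$ be $C^1$ maps with $f_\tau\to f$ in $C^1$ on compact sets, and suppose that $\det Df\ne0$ on $\mathcal O$. For every $\rho\in L^1(\mathcal O)$, the image of $\rho(x)\,dx$ under $f_\tau$ converges in total variation to its image under $f$.
\end{lemma}

\begin{proof}
Taking images does not increase total variation. By density and a partition of unity, we may assume that $\rho$ is continuous and compactly supported in a small open ball with closure in $\mathcal O$. We choose the ball, centered at $x_0$, so that $\|Df(x_0)^{-1}Df-I\|\le1/4$ on it. For small $\tau$ the same holds for $Df_\tau$, with $1/2$ in place of $1/4$. Then $f_\tau$ and $f$ are diffeomorphisms of the ball onto their images. The image densities $(\rho/|\det Df_\tau|)\circ f_\tau^{-1}$, extended by zero, are uniformly bounded and supported in a fixed compact set. They converge pointwise to the corresponding density for $f$, hence also in $L^1$.
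\end{proof}

The second lemma uses the crossing argument of Karlin and Novikoff \cite{KN}.

\begin{lemma}\label{logpoly}
Let $P$ be a nonzero polynomial on $\R^N$ of degree at most $2$ in each variable, and let $g$ be standard Gaussian. Then $V=\log|P(g)|$ satisfies
\[
\log\E e^{s(V-\E V)}\le\frac{N\pi^2s^2}{4(1-2|s|)},\qquad|s|<\tfrac12 .
\]
\end{lemma}

\begin{proof}
First let $N=1$, and put $V_w=\log|g-w|-\E\log|g-w|$ for $w\in\mathbb C$. We show that $\E\Psi(V_w)\le\E\Psi(V_0)$ for $\Psi(x)=e^{tx}$, $|t|<1$.

For real $w$, choose $c>0$ with $\E\log(c|g|)=\E\log|g-w|$. Let $f_1$ and $f_2$ be the densities of $|g-w|$ and $c|g|$. As a function of $u=y^2$, $\log(f_1(y)/f_2(y))$ is $\log\cosh(w\sqrt u)$ plus an affine function, so it is concave. Thus $\{f_1>f_2\}$ is an interval. If it is empty, the densities agree. Otherwise its endpoints lie in $(0,\infty)$, because a single crossing would make the two logarithmic means different. Let $\Psi_0$ be the affine function agreeing with $\Psi$ at the logarithms of these endpoints. Then $(\Psi-\Psi_0)(\log y)\,(f_1-f_2)(y)\le0$ for all $y$, while $\Psi_0(\log y)$ has the same integral against $f_1$ and $f_2$. This proves the claim for real $w$.

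For $w=a+\ii b$, we have $\log|g-w|=\varphi(\log|g-a|)$, where $\varphi(x)=\frac12\log(e^{2x}+b^2)$ and $0\le\varphi'\le1$. So $V_w$ and the centered variable $V_a-V_w$ are both nondecreasing functions of $V_a$. Convexity and Chebyshev's association inequality give
\[
\E\Psi(V_a)-\E\Psi(V_w)\ge\E[\Psi'(V_w)(V_a-V_w)]\ge0 .
\]

Factor $P$ into at most two linear factors. By Cauchy--Schwarz, $\E e^{s(V-\E V)}\le\E e^{2sV_0}$. The formula $\E|g|^{2s}=2^s\Gamma(s+\frac12)/\Gamma(\frac12)$ and the Weierstrass product give
\[
\log\E e^{2sV_0}=\sum_{k\ge0}\Big[\frac s{k+\frac12}-\log\Big(1+\frac s{k+\frac12}\Big)\Big]\le\frac{s^2}{2(1-2|s|)}\sum_{k\ge0}\frac1{(k+\frac12)^2}=\frac{\pi^2s^2}{4(1-2|s|)} .
\]

For general $N$, let $\E_i$ denote integration in $g_i$ alone. The martingale increments of $V$ are $\E[V-\E_iV\mid g_1,\dots,g_i]$. For almost all values of the other coordinates, $P$ is a nonzero polynomial in $g_i$. By Jensen's inequality, each increment therefore satisfies the one-variable bound conditionally on the past. Multiplying the $N$ bounds finishes the proof.
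\end{proof}

\end{document}
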